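\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\W{\mathcal{W}}
\def\rmd{\mathrm{d}}\def\eps{\varepsilon}\def\1{\mathbf{1}}
\def\Cov{\mathrm{Cov}}\def\Law{\mathrm{Law}}\def\sgn{\mathrm{sgn}}\def\id{\mathrm{id}}

\title{The interaction threshold for global contractivity of\\ McKean--Vlasov Langevin dynamics at high friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider second-order Langevin dynamics of McKean--Vlasov type on $\R^{2d}$ with a Lipschitz external force that is dissipative at distances larger than $R$. For sufficiently high friction, Schuh proved global contractivity in $L^1$ Wasserstein distance when the Lipschitz constant of the interaction is at most $e^{-CR^2}$. We determine how far this restriction can be relaxed. If the parameters allow non-convex potentials and the friction exceeds an explicit bound, then for large $R$ the critical Lipschitz constant for Schuh's class of forces lies between $\exp(-CR^{2d/(d+2)})$ and $\exp(-cR^{2d/(d+2)})$, with $c,C$ independent of $d$. The restriction can therefore be weakened in every fixed dimension, whereas for $d\ge\log R$ only the constant in the exponent can be improved. The counterexamples have a smooth confinement potential and an attractive quadratic interaction. In them, a small amount of distant mass acts as a clock, and the remaining particles amplify the mean field by repeated majority votes. The matching contraction result rests on a variation bound for martingales that take few values at each time.

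\medskip\noindent\textbf{\textit{Mathematics Subject Classification:}} 60H10, 60J60, 60G42, 82C31
\end{abstract}

\section{Introduction}

Let $b:\R^d\to\R^d$ and $\tilde b:\R^{2d}\to\R^d$ be Lipschitz functions, let $\gamma>0$, and let $B$ be a standard Brownian motion in $\R^d$. The Langevin dynamics with external force $b$, interaction force $\tilde b$, friction $\gamma$ and unit mass is
\begin{equation}\label{eq:MV}
\begin{cases}
\rmd X_t=Y_t\,\rmd t,\\
\rmd Y_t=\big(b(X_t)+\int\tilde b(X_t,z)\,\mu^x_t(\rmd z)-\gamma Y_t\big)\rmd t+\sqrt{2\gamma}\,\rmd B_t,\qquad \mu_t^x=\Law(X_t).
\end{cases}
\end{equation}
We call \eqref{eq:MV} \emph{globally contractive} if there are $M,\bar c>0$ such that the laws $\mu_t,\nu_t$ of any two solutions with finite second moments satisfy
\begin{equation}\label{eq:GC}
\W_1(\mu_t,\nu_t)\le Me^{-\bar ct}\,\W_1(\mu_0,\nu_0)\qquad\text{for all }t\ge0.
\end{equation}
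The constants may not depend on the initial laws. Bounds of this kind turn finite-time error estimates into estimates that are uniform in time. See \cite{Mo26} for a discussion of how they differ from convergence to equilibrium.

For multi-well forces, Wasserstein contraction is usually proved by reflection couplings. These were developed for this purpose by Eberle \cite{Eb16} for first-order equations and by Eberle, Guillin and Zimmer \cite{EGZ19} for second-order equations. Weak mean-field interactions are treated in \cite{DEGZ20} and \cite{GLM21}, respectively. The estimates of \cite{EGZ19,GLM21} involve a Lyapunov function. Schuh \cite{Sc} removed it and obtained \eqref{eq:GC} with dimension-free constants. She assumes that the friction is large, that $b$ is dissipative at distances larger than $R$, and that the Lipschitz constant of $\tilde b$ satisfies
\begin{equation}\label{eq:schuh}
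\tilde L\le e^{-CR^2}.
\end{equation}

Condition \eqref{eq:schuh} arises because the interaction is absorbed by the contraction rate of the equation without interaction. One might expect it to be far from necessary. For gradient forces, functional inequalities give convergence to equilibrium under quite different conditions \cite{GM21}, and for convex energies they need no smallness at all \cite{CLRW}. Moreover, the phase transitions caused by quadratic interactions \cite{DT16} require, in fixed dimension, a strength of order at least $R^{-2}$ (Remark~\ref{rem:eq}). We know of no earlier example in the setting of \cite{Sc} in which \eqref{eq:GC} fails for an interaction that is superpolynomially small in $R$.

We show that the critical Lipschitz constant $\tilde L_*(d,R)$ for the class of forces in \cite{Sc} satisfies
\begin{equation}\label{eq:intro}
\log\big(1/\tilde L_*(d,R)\big)\asymp R^{2d/(d+2)}
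\end{equation}
for large $R$, uniformly in $d\ge1$. Here the parameters must allow non-convex potentials, and the friction must satisfy the explicit bound \eqref{eq:par}. The first half of \eqref{eq:intro} is a counterexample with $b=-\nabla V$ and $\tilde b(x,z)=\eps z$. It shows that \eqref{eq:schuh} is the best dimension-free condition, up to the value of $C$. It also shows that no polynomial condition suffices in any dimension. The second half is a contraction theorem for general, possibly non-gradient forces. For $d=1$ and $d=2$ it replaces \eqref{eq:schuh} by $\tilde L\le e^{-CR^{2/3}}$ and $\tilde L\le e^{-CR}$.

Both halves use ideas from the \emph{coin problem}, which asks how small a bias can be detected by a program with few memory states. Recursive amplification, as in Valiant \cite{Va84}, detects a bias $\eps$ with $O(\log(1/\eps))$ states and polynomially many tosses; see Braverman, Garg and Zamir \cite{BGZ21}. We realise such a program by splitting and merging potential wells, a model of computation that goes back to Landauer \cite{La61}. Conversely, Brody and Verbin \cite{BV10} and Steinberger \cite{St13} bounded the detectable bias by random restrictions and collisions of monotone maps; see also \cite{CGR14}. We adapt their method to prove the martingale inequality needed here. Its dependence on the parameters resembles Rossman's bound for Boolean formulas \cite{Ro15}.

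\paragraph{Notation:} We write $Z=(X,Y)$, and $\W_1$ is the $L^1$ Wasserstein distance for the Euclidean norm. A point of $\R^d$ is written $x=(x^{(1)},x')$, and $e_1$ is the first unit vector. Unless stated otherwise, positive constants $c,C,C_0,C_1,\dots$ depend only on the parameters $\kappa,L_K,L_g,\gamma$ below, and never on $d$ or $R$. The values of $c$ and $C$ may change from line to line.

\paragraph{Outline of the paper:} Section~\ref{sec:main} contains the results and explains the exponent. Section~\ref{sec:amp} constructs the time-periodic potential behind the counterexample. Section~\ref{sec:resp} states the estimates behind the contraction theorem. All proofs are collected in Section~\ref{sec:proofs}.

\section{The threshold for global contractivity}\label{sec:main}

\subsection{Framework and results}

Fix $0<\kappa\le L_K$ and $L_g,\gamma>0$. We use the class of external forces of \cite{Sc}.

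\begin{assumption}\label{ass:b}
We have $b(x)=-Kx+g(x)$, where $K$ is symmetric with spectrum in $[\kappa,L_K]$, the function $g$ is $L_g$-Lipschitz, and $(g(x)-g(\bar x))\cdot(x-\bar x)\le0$ whenever $|x-\bar x|\ge R$.
\end{assumption}

The explicit constants in \cite[Theorem 12]{Sc} give the following. If Assumption~\ref{ass:b} holds with $R\ge1$, if $\gamma^2>2L_g^2/\kappa$, and if $\tilde L\le e^{-CR^2}$, then
\begin{equation}\label{eq:rate}
\W_1(\mu_t,\nu_t)\le\exp\big(CR^2-e^{-CR^2}t\big)\,\W_1(\mu_0,\nu_0)
\end{equation}
for all $t\ge0$ and all initial laws with finite second moments.

Let $\tilde L_*(d,R)$ be the supremum of all $\tilde L$ such that \eqref{eq:MV} is globally contractive for every $b$ satisfying Assumption~\ref{ass:b} and every $\tilde L$-Lipschitz $\tilde b$.

\begin{theorem}[Interaction threshold]\label{thm:main}
Suppose that
\begin{equation}\label{eq:par}
L_g>\kappa\qquad\text{and}\qquad\gamma^2>\max\big(2L_g^2/\kappa,\;4(L_K+L_g)\big).
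\end{equation}
There are constants $c,C,R_0$ such that for all $d\ge1$ and $R\ge R_0$,
\[
\exp\big(-CR^{2d/(d+2)}\big)\le\tilde L_*(d,R)\le\exp\big(-cR^{2d/(d+2)}\big).
\]
\end{theorem}

The inequality $L_g>\kappa$ says exactly that the class contains non-convex potentials. Theorem~\ref{thm:main} follows at once from the next two results.

\begin{theorem}[Failure of global contractivity]\label{thm:ex}
Suppose that $L_g>\kappa$ and $\gamma^2>4\kappa$. There are constants $C,\eps_0$ with the following property. For every $d\ge1$ and $\eps\in(0,\eps_0]$ there is $V\in\mathcal C^\infty(\R^d)$ such that $b=-\nabla V$ satisfies Assumption~\ref{ass:b} with $K=\kappa\,\mathrm{Id}$ and
\[
R=C\big(\log(1/\eps)\big)^{(d+2)/(2d)},
\]
and such that \eqref{eq:MV} with $\tilde b(x,z)=\eps z$ is not globally contractive. More precisely, for every $T$ there are a time $t\ge T$ and distinct initial laws, each with at most three atoms, for which
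\[
\W_1(\mu_t,\nu_t)\ge\tfrac14\W_1(\mu_0,\nu_0).
\]
\end{theorem}
\begin{proof} See Section~\ref{sec:pfex}. \end{proof}

\begin{theorem}[Contraction below the threshold]\label{thm:contr}
Suppose that $\gamma^2>2L_g^2/\kappa$. Put $D=d$ if $\gamma^2>4(L_K+L_g)$, and $D=2d$ otherwise. There are constants $C,R_0$ such that \eqref{eq:rate} holds whenever $b$ satisfies Assumption~\ref{ass:b} with $R\ge R_0$ and $\tilde b$ is $\tilde L$-Lipschitz with
\[
\tilde L\le\exp\big(-CR^{2D/(D+2)}\big).
\]
\end{theorem}
\begin{proof} See Section~\ref{sec:pfcontr}. \end{proof}

\begin{remark}[No phase transition is involved]\label{rem:eq}
Let $b=-\nabla V$ satisfy Assumption~\ref{ass:b}, and let $\tilde b(x,z)=\eps z$. A stationary solution with mean position $a$ has position marginal $\pi_a\propto e^{-V(x)+\eps a\cdot x}$. If $x_0$ maximises this density, integration by parts gives $\kappa\int|x-x_0|^2\rmd\pi_a\le d+L_gR^2$. The derivative of $a\mapsto\int x\,\rmd\pi_a$ is $\eps$ times the covariance matrix of $\pi_a$. So the stationary solution is unique as soon as $\eps(d+L_gR^2)<\kappa$. For fixed $d$ and small $\eps$, this covers the examples of Theorem~\ref{thm:ex}.
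\end{remark}

\begin{remark}[Particle systems and scope]
Both the propagation of chaos estimate with two different initial laws in \cite[Theorem 17]{Sc} and the contraction uniform in $N$ in \cite[Remark 18]{Sc} imply \eqref{eq:GC}. This follows by letting $N\to\infty$ at a fixed time. Hence both fail in our examples, whatever the constants.

The examples use that Assumption~\ref{ass:b} permits non-convex regions far from each other, and that \eqref{eq:GC} permits arbitrarily spread initial laws. We do not determine the threshold for potentials that are convex outside a single ball of radius $R$. Nor do we prove propagation of chaos under the condition of Theorem~\ref{thm:contr}.
\end{remark}

\subsection{Origin of the exponent}

A well of width $w$ and bounded curvature holds a particle for a time $e^{cw^2}$. A ball of radius $R$ has room for about $(R/w)^d$ such wells. If a well is split into two, a force of size $\eps$ biases the particle's choice by about $\eps$. Recursive majority makes this bias macroscopic, using $O(\log(1/\eps))$ wells and time $\eps^{-C}$. A time-dependent potential can therefore detect the mean field when
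\[
\log(1/\eps)\lesssim\min\big(w^2,(R/w)^d\big).
\]
The right-hand side is largest for $w^2=R^{2d/(d+2)}$.

The potential in \eqref{eq:MV} does not depend on time. However, a small mass that starts far away produces a time-dependent mean field for an arbitrarily long time. We use this field to carry the other particles periodically through distant regions, each of which contains one step of the program.

\section{A time-periodic amplifier}\label{sec:amp}

\subsection{Traps and gates}

Assume $L_g>\kappa$ and $\gamma^2>4\kappa$. Fix $k>\kappa$ and $\eta_0>0$ such that $4k<\gamma^2$ and $[-2\eta_0,k+2\eta_0]\subset[\kappa-L_g,\kappa+L_g]$. Set
\[
\ell=\log(1/\eps),\quad w=\sqrt{A\ell},\quad m=\lceil110\ell\rceil,\quad n=2m+2,\quad\rho=400n^{1/d},\quad W=\rho w.
\]
The constant $A\ge1$ is fixed in the proof of Proposition~\ref{prop:bistable}, and the constants introduced before that do not depend on it. In this section $\eps$ is small and $d\le\lceil\log\ell\rceil$. We study
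\begin{equation}\label{eq:driven}
\rmd X_t=Y_t\,\rmd t,\qquad \rmd Y_t=(-\nabla V_t(X_t)+h_t-\gamma Y_t)\,\rmd t+\sqrt{2\gamma}\,\rmd B_t.
\end{equation}

For a small $\eta\in(0,k)$, fix a smooth even double well $\mathsf U$ on $\R$ with $\mathsf U(0)=0$ and
\[
\mathsf U'(x)=-\eta x\ \text{ on }[0,\tfrac13],\qquad\mathsf U'(x)=\eta(x-1)\ \text{ on }[\tfrac23,6],\qquad\mathsf U'(x)=kx\ \text{ for large }x.
\]
We require $|\mathsf U''|\le\eta$ on $[0,6]$ and $0<\mathsf U''\le k+\eta$ on $[6,\infty)$. Then the critical points are $0$ and $\pm1$, and $\mathsf U(2)>\mathsf U(0)$.

Let $\psi$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, with values in $[0,1]$. The \emph{small}, \emph{wide} and \emph{double trap} at $0$ are
\[
\tfrac\eta2|x|^2\psi(|x|),\qquad\tfrac\eta2|x|^2\psi(|x|/6),\qquad\big(\mathsf U(x^{(1)})+\tfrac\eta2|x'|^2\big)\psi(|x|/6).
\]
Traps at other points are translates of these. Their Hessians have norm at most an absolute constant times $\eta$. The background
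\[
\mathsf P_0(x)=\tfrac k2|x|^2\big(1-\psi(\eta\log(|x|/(2\rho)))\big)
\]
vanishes on $B(0,2\rho)$, and its Hessian has spectrum in $[-C\eta,k+C\eta]$.

We use two kinds of potentials. A \emph{gate potential} is $w^2\mathsf P(x/w)$, where $\mathsf P$ is $\mathsf P_0$ plus traps with non-overlapping supports in $B(0,2\rho)$. The \emph{reset potential} is $W^2\mathsf U(x^{(1)}/W)+\frac k2|x'|^2$. Once $\eta$ is fixed small enough, each of them equals $\frac k2|x|^2+U(x)$, with $U$ smooth and
\begin{equation}\label{eq:adm}
-\eta_0\le k+\nabla^2U\le k+\eta_0,\qquad|\nabla U|\le C_1W,\qquad\nabla U(x)=0\ \text{ if }|x^{(1)}|\ge C_1W.
\end{equation}

Consider a time interval of length at most $2w^2$ and a small constant $\delta>0$. Let $\mathcal N_\delta$ be the event that $|B_t-B_s|\le\delta w$ for all $s,t$ in this interval with $|t-s|\le1$. Since $d\le w$, we have $\P(\mathcal N_\delta^c)\le e^{-c_\delta w^2}$ for large $w$. Suppose that $|h|\le1$ and that the potential is quadratic, with minimum $x_0$ and Hessian eigenvalues in $\{\eta,k\}$. Variation of constants, with an integration by parts on each unit interval, gives on $\mathcal N_\delta$
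\begin{equation}\label{eq:lin}
|Z_t-(x_0,0)|\le C_2\big(e^{-c(t-s)}|Z_s-(x_0,0)|+\delta w\big),\qquad s\le t,
\end{equation}
where $C_2\ge1$. Put $\delta_0=1/(10C_2)$.

We work with finite families of labelled points of $\R^d$ at mutual distance at least $2$, called \emph{registers}. The particle is \emph{settled} in the register $a$ if $|Z-(wa,0)|\le\delta_0w$. There are three gates.
\begin{itemize}
\item \emph{Move.} Each register is displaced by at most $\delta_0$. Small traps at the new positions act for time $w^2$.
\item \emph{Merge.} Registers at $a-e_1$ and $a+e_1$ are replaced by one at $a$. A wide trap at $a$ acts for time $w^2$.
\item \emph{Split.} A register at $a$ is replaced by a \emph{left output} $a-e_1$ and a \emph{right output} $a+e_1$. A wide trap at $a$ acts for time $w^2$, and then a double trap at $a$ acts for time $w^2$.
\end{itemize}
During a merge or a split, all other registers must be at distance at least $7$ from $a$, and they carry small traps. A settled particle \emph{fails} in a gate if $X/w$ gets further than $3$ from the centre of its trap, or if it does not end settled in the prescribed register. For a split, either output is allowed.

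\begin{lemma}\label{lem:gates}
Let $h$ be deterministic with $|h|\le1$. A settled particle fails in a given gate with probability at most $e^{-cw^2}$. If its register is split during $[0,2w^2]$, it ends settled in the right output with probability
\[
\Phi\Big(\int_0^{2w^2}\mathsf k(t)h^{(1)}_t\,\rmd t\Big)+O(e^{-cw^2}).
\]
Here $\Phi$ is the standard normal distribution function, $\mathsf k\ge0$, and $c\le\int\mathsf k\le C$.
\end{lemma}

\subsection{The program}\label{sec:program}

We keep the registers in an ordered list. A split replaces an entry by its left and right outputs, and only neighbours in the list are merged. Define procedures $\mathsf S_j$, each with one input and a left and a right output, as follows. The procedure $\mathsf S_0$ is a split. The procedure $\mathsf S_{j+1}$ has three steps.
\begin{enumerate}
\item Apply $\mathsf S_j$ to the input, and then to each of its outputs in turn. This gives registers $LL,LR,RL,RR$.
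\item Merge $LR$ with $RL$, and apply $\mathsf S_j$ to the result.
\item Merge the left output of this last call with $LL$, and its right output with $RR$.
\end{enumerate}
A particle thus passes through at most three calls of $\mathsf S_j$ and follows their majority. By induction, $\mathsf S_j$ uses $4^j$ splits, $4^j-1$ merges, and at most $2j+2$ registers at a time.

One period starts and ends with two registers at $-\rho e_1$ and $\rho e_1$. It has three phases.
\begin{itemize}
\item \emph{Vote.} Apply $\mathsf S_m$ to the first register and then to the second.
\item \emph{Update.} Merge the middle two of the four outputs and split the result once. Merge its left output with the first register in the list and its right output with the last. Return the two remaining registers to $-\rho e_1$ and $\rho e_1$.
\item \emph{Reset.} Let the reset potential act for time $w^2$.
\end{itemize}

It remains to place the registers. By a volume comparison there is a $20$-separated set $\mathcal S\subset B(0,20n^{1/d})$ of $n$ points containing $0$. During the vote, the descendants of $\pm\rho e_1$ are stored at distinct sites of $\pm\rho e_1+\mathcal S$. Splits and merges take place at sites. The first merge and the split of the update take place at $0$.

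For $d\ge2$ we move one register at a time along a segment. We replace the parts of the segment within distance $2$ of another register by arcs on the sphere of radius $2$ around it. These spheres are disjoint, since the resting registers lie within distance $1$ of distinct sites. For $d=1$ we assign the sites in the order of the list and interpolate linearly between configurations. This keeps all gaps at least $2$.

Each rearrangement needs at most $C\rho$ moves, so a period has at most $C\rho4^m\le e^{C\ell}$ gates. During the vote, a particle that starts settled in $\pm\rho e_1$ and does not fail stays within distance $W/10-w$ of $\pm We_1$.

Let $(V_t)$ be the resulting piecewise constant periodic family, and let $\mathsf T$ be its period. Given $C_0\ge1$, put $\delta_2=(100C_0)^{-2}$. Let $\mathcal P_\pm$ be the set of laws under which the particle is settled in $\pm\rho e_1$ with probability at least $3/4$, and in one of $\rho e_1,-\rho e_1$ with probability at least $1-\delta_2$.

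\begin{proposition}\label{prop:bistable}
Fix $C_0\ge1$. For a suitable constant $A$ and every sufficiently small $\eps$, there is $\delta_*>0$ with the following property. Let $Z$ solve \eqref{eq:driven} on $[0,\mathsf T]$ with $h_t$ replaced by $\eps\E[X_t]+\mathcal E_t$, where $\mathcal E$ is adapted. Suppose that
\[
\sup_{t\le\mathsf T}\E|Z_t|^2\le(C_0W)^2,\qquad\E\int_0^{\mathsf T}|\mathcal E_t|\,\rmd t\le\delta_*.
\]
If $\Law(Z_0)\in\mathcal P_\pm$, then $\Law(Z_{\mathsf T})\in\mathcal P_\pm$ and $\pm\E[X^{(1)}_{\mathsf T}]\ge W/3$.
\end{proposition}

\section{Linear response for time-dependent forces}\label{sec:resp}

We now take $\gamma$ and $D$ as in Theorem~\ref{thm:contr}. We assume that $b$ satisfies Assumption~\ref{ass:b}, that $R$ is large, and that $d\le\log R$. A measurable force $\beta_t(x)$ is \emph{admissible} if $\beta_t(0)$ is locally bounded and $\beta_t-b$ is $\iota$-Lipschitz for each $t$. Here $\iota>0$ is a small constant, fixed in the proof of Lemma~\ref{lem:flow}. Let $P_{s,t}$ be the transition operators of
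\begin{equation}\label{eq:frozen}
\rmd X_t=Y_t\,\rmd t,\qquad\rmd Y_t=(\beta_t(X_t)-\gamma Y_t)\,\rmd t+\sqrt{2\gamma}\,\rmd B_t.
\end{equation}
By Girsanov's theorem, the following quantity is $\sqrt{2\gamma}$ times the linear response of $\E f(Z_T)$ to an additional force $h$.

\begin{proposition}\label{prop:resp}
For every $C_3$ there are $C,R_0$ such that the following holds for $R\ge R_0$, $d\le\log R$ and $T\le e^{C_3R^2}$. If $Z$ solves \eqref{eq:frozen} with an admissible force and a deterministic initial point, $f$ is $1$-Lipschitz, and $h$ is measurable with $|h|\le1$, then
\[
\Big|\E\Big[f(Z_T)\int_0^Th_t(X_t)\cdot\rmd B_t\Big]\Big|\le\exp\big(CR^{2D/(D+2)}\big).
\]
\end{proposition}

The proof conditions on part of the noise. After this conditioning, the process passes through one of $(CR/w)^D$ states about once in every $e^{Cw^2}$ units of time. This happens simultaneously at a range of scales $w$, and at each scale we use the next inequality.

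\begin{proposition}\label{prop:mart}
There is an absolute constant $C$ with the following property. Let $M_0,\dots,M_T$ be a martingale bounded in modulus by $\Theta\ge2$, and suppose that each of $M_0,\dots,M_{T-1}$ takes at most $n$ values. Then for all $\alpha\in(0,1]$,
\[
\sum_{t=1}^T\E|M_t-M_{t-1}|\le(C/\alpha)^{Cn}\,T^\alpha\log\Theta\;\E|M_T-M_0|+2nT/\Theta.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:amp} and of Theorem~\ref{thm:ex}}\label{sec:pfex}

Let $\lambda>0$ solve $\lambda^2+\gamma\lambda=\eta$.

\begin{lemma}\label{lem:dw}
Consider \eqref{eq:driven} in dimension one with $V_t(x)=s^2\mathsf U(x/s)$, where $w\le s\le w^4$. Let $Z_0$ and $h$ be deterministic with $|h|\le1$. There is a constant $\delta_1>0$ such that, for large $w$, each of the following conclusions holds with probability at least $1-e^{-cw^2}$.
\begin{enumerate}
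\item[(i)] If $|Z_0|\le\delta_1s$, then $|X_t|\le5s/2$ on $[0,w^2]$ and $|Z_{w^2}-(s\,\sgn\,\Xi,0)|\le\delta_0w/4$, where
\[
\Xi=Y_0+(\gamma+\lambda)X_0+\int_0^{w^2}e^{-\lambda t}\big(h_t\,\rmd t+\sqrt{2\gamma}\,\rmd B_t\big).
\]
\item[(ii)] If $|Z_0|\le Hs$, then $Z_{w^2}$ lies within distance $\delta_0w/4$ of one of the points $(\pm s,0)$. Here $c$ and the lower bound on $w$ may depend on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We work on $\mathcal N_\delta$, with $\delta$ and $\delta_1\le\delta_0$ small. While $|X|\le s/3$, the variables $q=Y+(\gamma+\lambda)X$ and $p=Y-\lambda X$ satisfy
\[
\rmd q=\lambda q\,\rmd t+h\,\rmd t+\sqrt{2\gamma}\,\rmd B,\qquad\rmd p=-(\gamma+\lambda)p\,\rmd t+h\,\rmd t+\sqrt{2\gamma}\,\rmd B.
\]
Thus $q_t=e^{\lambda t}\Xi+O(\delta w)$ and $p_t=O(|Z_0|+\delta w)$. Until $X$ leaves this region,
\[
Z_t=\frac{e^{\lambda t}\,\Xi}{\gamma+2\lambda}\,(1,\lambda)+O\big((\delta+\delta_1)s\big).
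\]
The Gaussian variable $\Xi$ has variance at least $c$. So $|\Xi|\ge(\gamma+2\lambda)se^{-\lambda w^2/3}$ outside an event of probability $e^{-cw^2}$. Also $|\Xi|\le C(\delta+\delta_1)s$. Hence at some time before $w^2/3$, with $|X|\le s/3$ up to then, $Z/s$ is within distance $C(\delta+\delta_1)$ of $\sgn(\Xi)(1,\lambda)/6$. By symmetry let $\Xi>0$.

Since $\lambda^2<\eta$, the energy $\mathsf U(x)+y^2/2$ at $(1,\lambda)/6$ is smaller than $\mathsf U(0)$. The solution of $\ddot x+\gamma\dot x+\mathsf U'(x)=0$ from this point therefore stays in $0<x<2$ and converges to $(1,0)$. By Gr\"onwall's inequality, applied pathwise on $\mathcal N_\delta$, the process $Z/s$ follows it closely and comes within distance $\delta_0$ of $(1,0)$ after a bounded time. From then on \eqref{eq:lin} keeps $X$ in the region where the potential is quadratic. It gives $|Z_{w^2}-(s,0)|\le C_2(se^{-cw^2}+\delta w)\le\delta_0w/4$.

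(ii) By LaSalle's principle, every solution of the noise-free equation converges to one of the three equilibria. By compactness there is $t_H$ such that each solution starting in the ball of radius $H$ comes within distance $\delta_1/2$ of an equilibrium at some time $t\le t_H$. On $\mathcal N_\delta$, with $\delta$ depending on $H$, the point $Z_t/s$ is then within distance $\delta_1$ of that equilibrium. Restart at this deterministic time. For $(\pm1,0)$ use \eqref{eq:lin}, and for $(0,0)$ repeat the proof of (i) on $[t,w^2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
In a small trap, the particle starts within distance $2\delta_0w$ of the equilibrium. On $\mathcal N_\delta$ with $\delta$ small, \eqref{eq:lin} keeps it within distance $w/2$ and leaves it settled. In a merge, the noise-free solution started at rest in $w(a\pm e_1)$ keeps its position within distance $w$ of $wa$, because its energy decreases. It converges exponentially to $(wa,0)$. Apply \eqref{eq:lin} to the difference from this solution.

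In a split, translate so that $a=0$. On $\mathcal N_\delta$, the process agrees during the first half with the Gaussian process in the potential $\eta|x|^2/2$, and $|Z_{w^2}|\le\delta_1w$. During the second half, the coordinates decouple on $B(0,3w)$. Apply Lemma~\ref{lem:dw}(i) with $s=w$ to the first coordinate, and \eqref{eq:lin} to the others.

Outside an event of probability $e^{-cw^2}$, there is thus no failure, and the output is the sign of a Gaussian variable. Its variance lies in $[c,C]$ and depends neither on $h$ nor on $Z_0$. Its mean is $\int\mathsf k_0h^{(1)}+O(e^{-cw^2})$, where
\[
\mathsf k_0(t)=\begin{cases}(\mathsf g'+(\gamma+\lambda)\mathsf g)(w^2-t),&t<w^2,\\ e^{-\lambda(t-w^2)},&t\ge w^2,\end{cases}\qquad\mathsf g(t)=\frac{e^{-\alpha_1t}-e^{-\alpha_2t}}{\alpha_2-\alpha_1}.
\]
Here $0<\alpha_1<\alpha_2<\gamma$ are the roots of $\alpha^2-\gamma\alpha+\eta$. Since $\mathsf g\ge0$ and $\mathsf g'+\alpha_2\mathsf g=e^{-\alpha_1t}$, we have $\mathsf k_0\ge0$. Divide by the standard deviation to obtain $\mathsf k$.
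\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bistable}]
We treat $\mathcal P_+$; for $\mathcal P_-$ exchange left and right. Put $h_t=\eps\E[X_t]$, so that $|h_t|\le\eps C_0W=o(1)$ as $\eps\to0$. Let $Z^*$ solve \eqref{eq:driven} with this $h$, and with the same noise and initial value as $Z$. Gr\"onwall's inequality gives $\E\sup_{t\le\mathsf T}|Z_t-Z^*_t|\le e^{C\mathsf T}\delta_*$. Choose $\delta_*$ such that
\begin{equation}\label{eq:close}
\P\Big(\sup_{t\le\mathsf T}|Z_t-Z_t^*|>\delta_0w/2\Big)\le\delta_2/4.
\end{equation}
There are at most $e^{C\ell}$ gates, and $w^2=A\ell$. We can therefore fix $A$ such that the probability that an initially settled $Z^*$ ever fails, and the error term in Lemma~\ref{lem:gates}, are both at most $\eps^2$.

During the vote, outside an event of probability $2\delta_2$, the position $X_t$ stays within distance $W/10$ of the point $\pm We_1$ near which it started. By the Cauchy--Schwarz inequality,
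\begin{equation}\label{eq:mean}
\E[X_t^{(1)}]\ge0.74\cdot0.9\,W-0.25\cdot1.1\,W-\sqrt{2\delta_2}\,C_0W\ge W/3.
\end{equation}
Hence $h^{(1)}_t\ge\eps$ during the vote. By Lemma~\ref{lem:gates}, each split that $Z^*$ enters in this phase sends it to the right with conditional probability at least $p_0=\frac12+\eps^2$.

Count a failure as a right output for the moment. By induction and the Markov property, $\mathsf S_j$ gives a right output with probability at least $p_j$, where $p_{j+1}=3p_j^2-2p_j^3$. For $x_j=p_j-\frac12$ this reads $x_{j+1}=\frac32x_j-2x_j^3$. The sequence increases, and $x_{j+1}\ge1.019\,x_j$ while $x_j\le0.49$. Therefore $p_m\ge0.99$.

The split in the update has each outcome with probability at least $0.49$, since $|h|=o(1)$. Let $a\ge3/4$ be the initial mass settled in $\rho e_1$. After the update, $Z^*$ is settled in $\rho e_1$ with probability at least
\[
0.99\,a+0.99\cdot0.49\,(1-a-\delta_2)-\eps^2\ge0.8.
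\]
By \eqref{eq:lin}, such a particle ends the reset within distance $\delta_0w/2$ of $(We_1,0)$, except with probability $o(1)$.

Put $H=1+2C_0\delta_2^{-1/2}$. By Chebyshev's inequality, $|Z|\le(H-1)W$ at the start of the reset, except with probability $\delta_2/4$. Outside this event and the event in \eqref{eq:close}, we have $|Z^*|\le HW$. Apply Lemma~\ref{lem:dw}(ii) with $s=W$ to the first coordinate, and \eqref{eq:lin} to the others. Up to a further probability $o(1)$, the point $Z^*_{\mathsf T}$ is within distance $\delta_0w/2$ of one of $(\pm We_1,0)$. Together with \eqref{eq:close}, this gives $\Law(Z_{\mathsf T})\in\mathcal P_+$. The computation \eqref{eq:mean} then also applies at time $\mathsf T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
First let $d\le\lceil\log\ell\rceil$.

\emph{Step 1: the potential.} Write $V_t=\frac k2|x|^2+U_{j(t)}$, where $j(t)\in\{1,\dots,N\}$ is a $\mathsf T$-periodic step function. Let $\delta,p>0$ be small and let $S\ge4C_1W$ be large. These three numbers are fixed in Step 3 and may depend on $\eps$. Put
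\[
U(x)=\sum_{j=1}^NU_j(x-jSe_1).
\]
The gradients of the summands have disjoint supports. Let $\xi:\R\to\R$ be smooth and $\mathsf T$-periodic, with $\xi(t)=j(t)S$ outside a set of length at most $\delta$ per period.

Let $\mathcal D=\partial_t^2+\gamma\partial_t+k$. Since $\gamma^2>4k$, there is $\omega>0$ with $\mathcal De^{-\omega t}=0$. Define
\[
r=p^{-1}\big(\eps^{-1}\mathcal D\xi-\xi\big),\qquad G(s)=\big(1-\psi(s/s_0)\big)\,(\mathcal Dr)\big(-\omega^{-1}\log s\big),
\]
with $G=0$ on $(-\infty,s_0/2]$. As $\mathcal Dr$ is smooth and periodic, $\|G'\|_\infty\to0$ when $s_0\to\infty$. Choose $s_0\ge2\|\xi\|_\infty$ such that $\|G'\|_\infty(1+\|\xi+r\|_\infty)\le\delta$, and set
\[
V(x)=\frac k2|x|^2+U(x)-\int_0^{x^{(1)}}G(s)\,\rmd s.
\]
Let $\delta\le\min(\eta_0,(k-\kappa)/2)$. By \eqref{eq:adm}, the function $g(x)=\kappa x-\nabla V(x)$ is $L_g$-Lipschitz, and
\[
(g(x)-g(\bar x))\cdot(x-\bar x)\le-\tfrac12(k-\kappa)|x-\bar x|^2+2C_1W|x-\bar x|.
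\]
So Assumption~\ref{ass:b} holds for every $R\ge4C_1W/(k-\kappa)$. Moreover $W\le C\ell^{1/2+1/d}$, as required.

\emph{Step 2: three populations.} Fix a multiple $t_*\ge T$ of $\mathsf T$. Put $a(t)=e^{\omega(N'\mathsf T-t)}$, where the integer $N'$ is so large that $a\ge s_0$ on $[0,t_*]$. Then $G(a(t))=\mathcal Dr(t)$ on $[0,t_*]$. Consider the paths
\[
x^0=\xi,\qquad x^+=\xi+r+a,\qquad x^-=\xi-a
\]
with weights $p_0=1-2p$ and $p_\pm=p$. Their weighted mean is $\xi+pr=\eps^{-1}\mathcal D\xi$.

We start \eqref{eq:MV} from three atoms with these weights. Let $Z^i$ be the solution started in atom $i$, and put $\hat Z^i=Z^i-(x^ie_1,\dot x^ie_1)$. For both $\mu_0$ and $\nu_0$ we take $\hat Z^\pm_0=0$. We take $\hat Z_0^0=(We_1,0)$ for $\mu_0$, and $\hat Z_0^0=(-We_1,0)$ for $\nu_0$. Thus $0<\W_1(\mu_0,\nu_0)\le2W$.

With $\hat m_t=\sum_ip_i\E[\hat X^i_t]$, the mean field equals $(\mathcal D\xi)e_1+\eps\hat m$. On $[0,t_*]$ we therefore have $\rmd\hat X^i=\hat Y^i\rmd t$ and
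\[
\rmd\hat Y^i=\big(-k\hat X^i-\gamma\hat Y^i-\nabla U(X^i)+\Gamma^ie_1+\eps\hat m\big)\rmd t+\sqrt{2\gamma}\,\rmd B,
\]
where $\Gamma^i=G(X^i\cdot e_1)-\1_{\{i=+\}}G(a)$. Since $G(x^0)=G(x^-)=0$, the choice of $s_0$ gives $|\Gamma^i|\le\delta(1+|\hat X^i|)$. By variation of constants, $\Lambda=\max_i\sup_{t\le t_*}\|\hat Z^i_t\|_{L^2}$ satisfies $\Lambda\le CW+C(\eps+\delta)\Lambda$. For small $\eps$ and $\delta$ this gives $\Lambda\le C_0W$, where $C_0\ge1$ depends only on the fixed parameters. We use Proposition~\ref{prop:bistable} with this $C_0$.

\emph{Step 3: conclusion.} The process $\hat Z^0$ solves the equation of Proposition~\ref{prop:bistable} with
\[
\mathcal E_t=\big(\nabla U_{j(t)}(\hat X^0_t)-\nabla U(X_t^0)\big)+\Gamma^0_te_1+\eps\big(\hat m_t-\E[\hat X^0_t]\big).
\]
The first term is at most $2C_1W$ in norm, and it vanishes if $\xi(t)=j(t)S$ and $|\hat X^0_t|\le S/2$. Over any period in $[0,t_*]$,
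\[
\E\int|\mathcal E_t|\,\rmd t\le2C_1W\big(\delta+2\mathsf TC_0W/S\big)+\delta\mathsf T(1+C_0W)+4p\mathsf TC_0W.
\]
Choose $\delta,p,S$, independently of $t_*$, such that this is at most $\delta_*$ and $p\le1/(100C_0)$. Iterating Proposition~\ref{prop:bistable} gives $\E[\hat X^0_{t_*}]\cdot e_1\ge W/3$ for the first solution and $\le-W/3$ for the second. Testing with $x^{(1)}$ yields
\[
\W_1(\mu_{t_*},\nu_{t_*})\ge\tfrac23(1-2p)W-4pC_0W\ge W/2\ge\tfrac14\W_1(\mu_0,\nu_0).
\]

Finally, let $d>d'=\lceil\log\ell\rceil$. Use the construction in the first $d'$ coordinates, and add the quadratic potential with coefficient $k/2$ in the others. The first $d'$ coordinates evolve autonomously, and Assumption~\ref{ass:b} holds with $R\le C\ell^{1/2+1/d'}\le eC\ell^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mart}}

All constants in this subsection are absolute. The first lemma adapts the width reduction of \cite{BV10,St13}.

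\begin{lemma}\label{lem:maps}
Let $S_0,\dots,S_{T-1}$ be totally ordered sets with at most $n$ elements, let $S_T=[0,1]$, and let $s_0\in S_0$. Let $(F_t,\chi_t)$, $1\le t\le T$, be independent pairs, where $F_t:S_{t-1}\to S_t$ is a random nondecreasing map and $|\chi_t|\le1$. Put $Y=F_T\circ\dots\circ F_1(s_0)$ and $N=\sum_t\E|\chi_t|$. Then for $\alpha\in(0,1]$,
\[
\Big|\Cov\Big(Y,\sum_t\chi_t\Big)\Big|\le(C/\alpha)^nN^\alpha.
\]
\end{lemma}

\begin{proof}
Let $A_n$ be the best constant in front of $N^\alpha$. We have $|\Cov(Y,\chi_T)|\le\E|\chi_T|\le\min(1,N)\le N^\alpha$. This proves $A_1\le1$, since for $n=1$ the variable $Y$ depends only on $F_T$. For $n\ge2$ we show $A_n\le1+CA_{n-1}/\alpha$, and we may now assume $\chi_T=0$. By extending the maps monotonically, we may also take $S_t=\{1,\dots,n\}$ for $t<T$.

Replace $\chi_t$ by $\E[\chi_t\mid F_t]$, and put $q_t=\P(F_t\ne\id)$ for $t<T$. If $q_t\le\frac12$, subtract from $\chi_t$ its value on $\{F_t=\id\}$, which has modulus at most $2\E|\chi_t|$. Neither operation changes the covariance. Afterwards $\sum_t\E|\chi_t|\le3N$, $|\chi_t|\le2$, and $\P(\chi_t\ne0)\le2q_t$.

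Partition $\{1,\dots,T-1\}$ into consecutive blocks on which $\sum q_t\in[1,2)$; the last sum may be smaller. Call a block \emph{colliding} if it contains some $F_t\ne\id$. A nondecreasing bijection is the identity, so the composition over a colliding block has at most $n-1$ values. Each block other than the last is colliding with probability at least $1-e^{-1}$.

We bound the contribution of the odd blocks; the even blocks are treated in the same way. So let $\chi_t=0$ on even blocks, and let $\mathcal H$ be generated by the maps in even blocks. Since $\sum\chi_t$ is independent of $\mathcal H$, the covariance is the mean of the conditional covariance given $\mathcal H$.

Cut $\{1,\dots,T\}$ into pieces after every colliding even block. For a piece $P$, write
\[
\Sigma_P=\sum_{t\in P}\chi_t=\sum_{j\ge0}\Sigma_P^j,\qquad\Sigma_P^j=\sgn(\Sigma_P)\min\big(1,(|\Sigma_P|-j)_+\big).
\]
Given $\mathcal H$, the compositions over the pieces form a system as in the lemma, with at most $n-1$ states at each cut. Apply the definition of $A_{n-1}$ to $(\Sigma^j_P)_P$ for each $j$, and then use Jensen's inequality. This gives
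\begin{equation}\label{eq:ind}
\Big|\Cov\Big(Y,\sum_t\chi_t\Big)\Big|\le A_{n-1}\sum_{j\ge0}\Big(\E\sum_P|\Sigma^j_P|\Big)^\alpha.
\end{equation}

For $t$ in an odd block, let $H_t$ be the number of $s\ne t$ in the piece of $t$ with $\chi_s\ne0$. It is independent of $\chi_t$. The number $b_t$ of odd blocks in this piece satisfies $\P(b_t\ge j)\le Ce^{-j/2}$. Moreover $\E[e^{aH_t}\mid\mathcal H]\le\exp(4(e^a-1)b_t)$ for $a>0$. Taking $a=1/20$, we find $\P(H_t\ge j)\le Ce^{-cj}$. Consequently,
\[
\E\sum_P|\Sigma_P^j|\le\sum_t\E|\chi_t|\;\P(2+2H_t>j)\le CNe^{-cj}.
\]
So the sum in \eqref{eq:ind} is at most $CN^\alpha/\alpha$.
\end{proof}

The next step uses the balayage construction of Chacon and Walsh \cite{CW76}. Planar convexity has also been used for the coin problem in \cite{BGZ21}.

\begin{lemma}\label{lem:poly}
Let $n\ge2$, and let $u_0\le\dots\le u_T$ be functions on $\R$. Suppose that each is a maximum of at most $n$ affine functions and equals $(\frac12-x)_+$ outside $(0,1)$. Then for $\alpha\in(0,1]$,
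\[
\sum_{t=1}^T\|u_t-u_{t-1}\|_\infty\le(C/\alpha)^{2n}\big(n(T+1)\big)^\alpha.
\]
\end{lemma}

\begin{proof}
Start from $v_0(x)=(\frac12-x)_+$. Take successive maxima with the affine pieces of $u_0$, then with those of $u_1$, and so on, and omit steps that change nothing. This gives an increasing sequence $(v_s)$ with at most $n(T+1)$ steps that contains every $u_t$. Each $v_s$ has the form $\int(y-x)_+\lambda_s(\rmd y)$, where $\lambda_s$ is a probability measure on $[0,1]$ with at most $2n$ atoms.

Fix $s$, and let $(a,b)=\{v_s>v_{s-1}\}$. Let $\xi_s$ be uniform on $(a,b)$, independently for different $s$. Define $F_s$ to be the identity outside $(a,b)$, and $F_s(y)=a+(b-a)\1_{\{\xi_s<y\}}$ inside. This map is nondecreasing, and $\E F_s(y)=y$. It sends $\lambda_{s-1}$ to $\lambda_s$, because $v_s$ is obtained from $v_{s-1}$ by linear interpolation on $[a,b]$. For $x,y\in(a,b)$, direct computation gives
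\[
\E(F_s(y)-x)_+-(y-x)_+=\frac{(x\wedge y-a)(b-x\vee y)}{b-a}=\Cov\big(F_s(y),\1_{\{\xi_s<x\}}\big).
\]
Let $x_s$ maximise $v_s-v_{s-1}$, and put $\chi_s=\1_{\{\xi_s<x_s\}}$. Let $Y$ be the image of $\frac12$ under the composition of all maps. The later maps preserve conditional means, so $\Cov(Y,\chi_s)=\|v_s-v_{s-1}\|_\infty$. Apply Lemma~\ref{lem:maps}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mart}]
We have $\E|M_{T-1}-M_0|\le\E|M_T-M_0|$, so the last increment contributes at most $2\E|M_T-M_0|$. We may thus assume that $M_T$ also takes at most $n$ values. After conditioning on $M_0$ and translating, we have $M_0=0$ and $|M_t|\le2\Theta$. Put $\mathsf m=\E|M_T|$, which we may assume positive, and $u_t(x)=\E(M_t-x)_+$.

Sum over the values $x$ of $M_{t-1}$. Conditional Jensen's inequality on $\{M_{t-1}\ne x\}$ gives
\[
\tfrac12\E|M_t-M_{t-1}|=\sum_x\E\big[(M_t-x)_+-(M_{t-1}-x)_+;\,M_{t-1}=x\big]\le n\|u_t-u_{t-1}\|_\infty.
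\]

Fix $a>0$, and let $l_-(x)=\mathsf m(1-x/a)$ and $l_+(x)=\mathsf m(x/a-2)$. Define $\tilde u_t=\max(u_t,l_-,l_+)$ on $[0,3a]$, and extend it by $l_-$ to the left and by $l_+$ to the right. Since $0\le u_t\le\mathsf m$ on $[0,\infty)$, the function $\tilde u_t$ is convex, has at most $n+3$ affine pieces, and equals $u_t$ on $[a,2a]$. Lemma~\ref{lem:poly} applies to $x\mapsto(\tilde u_t-l_+)(3ax)/(6\mathsf m)$. It yields
\[
\sum_t\sup_{[a,2a]}(u_t-u_{t-1})\le(C/\alpha)^{Cn}T^\alpha\,\mathsf m.
\]
The same bound holds on $[-2a,-a]$, as one sees by considering $-M$. The set $\{1/\Theta\le|x|\le2\Theta\}$ is covered by $C\log\Theta$ such intervals. Finally, $u_t-u_{t-1}$ is $1$-Lipschitz and vanishes for $|x|\ge2\Theta$. So its supremum over $\R$ exceeds its supremum over this set by at most $1/\Theta$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:resp} and Theorem~\ref{thm:contr}}\label{sec:pfcontr}

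We work in the setting of Section~\ref{sec:resp}. The noise is additive, so \eqref{eq:frozen} can be solved for every continuous path $B$. Part (a) of the next lemma is a variant of the large-distance estimate in \cite{Sc}, and part (b) is a cone estimate as used for inertial manifolds. Part (d) combines a coupling by change of measure \cite{GW12} with Harris' argument \cite{HM11}.

\begin{lemma}\label{lem:flow}
Let $\beta$ be admissible and $s\le t$. Let $(x_t,y_t)$ be the difference of two solutions of \eqref{eq:frozen} with the same noise path.
\begin{enumerate}
\item[(a)] $|(x_t,y_t)|\le Ce^{-c(t-s)}|(x_s,y_s)|+CR$.
\item[(b)] If $D=d$, then $|y_t|\le\frac\gamma2|x_t|+e^{-\gamma(t-s)/2}|y_s|$.
\item[(c)] If $\theta$ is the noise-free solution with $\theta_s=Z_s$, then $\E|Z_t-\theta_t|^2\le CR^2$.
\item[(d)] If $f$ is $1$-Lipschitz, then $P_{s,t}f$ has Lipschitz constant at most $\exp(CR^2-e^{-CR^2}(t-s))$.
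\end{enumerate}
\end{lemma}

\begin{proof}
The form $Q=x\cdot Kx+|y|^2+\gamma x\cdot y+\frac{\gamma^2}2|x|^2$ is comparable to $|(x,y)|^2$. Since $\gamma^2\kappa>L_g^2$, for small $\iota$ we have
\[
\dot Q\le-\gamma|y|^2-\gamma\kappa|x|^2+2L_g|x||y|+\gamma L_gR^2+C\iota Q\le-cQ+\gamma L_gR^2.
\]
This proves (a). For (c), It\^o's formula adds the term $2\gamma d\le CR^2$. For (b), choose $\iota$ such that $L_K+L_g+\iota\le\gamma^2/4$. Then, almost everywhere,
\[
\frac{\rmd}{\rmd t}\Big(|y|-\frac\gamma2|x|\Big)\le-\gamma|y|+\frac{\gamma^2}4|x|+\frac\gamma2|y|=-\frac\gamma2\Big(|y|-\frac\gamma2|x|\Big).
\]

For (d), let $Z_s=z$. Let $\phi$ be the cubic polynomial with $(\phi,\dot\phi)(s)=z'-z$ and $(\phi,\dot\phi)(s+1)=0$. Then $Z+(\phi,\dot\phi)$ solves \eqref{eq:frozen} from $z'$, with the Brownian motion shifted by an adapted drift of size at most $C|z-z'|$. By Girsanov's theorem,
\begin{equation}\label{eq:gir}
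P_{s,s+1}u(z')=\E[\mathcal R\,u(Z_{s+1})],\qquad\E\mathcal R=1,\qquad\E\mathcal R^2\le e^{C|z-z'|^2}.
\end{equation}
In particular, the two transition laws overlap by at least $\E[1\wedge\mathcal R]\ge(1+\E\mathcal R^2)^{-1}$.

Couple maximally for one unit of time, and then synchronously for a sufficiently large constant time. By (c) and (a), the expected final distance is at most $\frac12|z-z'|+C_4R$. If $|z-z'|\le4C_4R$, the copies meet with probability at least $\delta=e^{-CR^2}$. Considering this case and its complement separately, we see that the coupling contracts the metric
\[
\1_{\{z\ne z'\}}\big(2C_4R/\delta+|z-z'|\big)
\]
by the factor $1-\delta/6$. Iterate, and use Gr\"onwall's inequality on the remaining bounded interval. For $t\ge s+1$, the function $u=P_{s+1,t}f$ then satisfies
\[
|u(z)-u(z')|\le Ce^{-c\delta(t-s)}\big(R/\delta+|z-z'|\big).
\]
By (c), the standard deviation of $u(Z_{s+1})$ is at most $Ce^{-c\delta(t-s)}R/\delta$. For $|z-z'|\le1$, \eqref{eq:gir} and the Cauchy--Schwarz inequality bound $|P_{s,t}f(z)-P_{s,t}f(z')|$ by $C|z-z'|$ times this standard deviation. This proves (d) for $t\ge s+1$. For $t<s+1$ it follows from Gr\"onwall's inequality.
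\end{proof}

On a time interval of length $t_0$, parametrised as $[0,t_0]$, let $\zeta=(\zeta_1,\zeta_2)\in\R^{2d}$ consist of the Wiener integrals of the orthonormal functions $\phi_1=t_0^{-1/2}$ and $\phi_2(t)=\sqrt{3/t_0}\,(1-2t/t_0)$. Then $\zeta$ is standard Gaussian. It is independent of $B^\perp_t=B_t-B_0-\int_0^t(\zeta_1\phi_1+\zeta_2\phi_2)$.

\begin{lemma}\label{lem:minor}
There is a constant $t_0\in(0,1)$ with the following property. Fix $B^\perp$, and let $\Psi(z,\zeta)$ be the state at time $t_0$ of the solution started in $z$. If $w^2\ge d$ and $\mathcal C\subset\R^{2d}$ has diameter at most $w$, then there is a probability measure $\nu_{\mathcal C}$ such that $\Law(\Psi(z,\zeta))\ge e^{-Cw^2}\nu_{\mathcal C}$ for all $z\in\mathcal C$.
\end{lemma}

\begin{proof}
The map $\Psi$ is $C$-Lipschitz in $z$. Change $\zeta$ by $(a_1,a_2)$, and write the change in position as $\sqrt{2\gamma}\,t_0^{3/2}\hat x(t/t_0)$. Then $\hat x(0)=\hat x'(0)=0$ and
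\[
\hat x''(s)=a_1+\sqrt3(1-2s)a_2+O\big(t_0(|\hat x|+|\hat x'|)\big).
\]
Hence $(\hat x(1),\hat x'(1))=(a_1/2+\sqrt3a_2/6,\;a_1)+O(t_0|a|)$. For a small constant $t_0$, the rescaled map $\Psi(z,\cdot)$ is thus a small Lipschitz perturbation of a linear isomorphism. So $\Psi(z,\cdot)$ is a bijection of $\R^{2d}$, and both it and its inverse are $C$-Lipschitz.

Fix $z_0\in\mathcal C$. For $z\in\mathcal C$, every point of the ball $B(\Psi(z_0,0),w)$ has a preimage with $|\zeta|\le Cw$. On this ball, the density of $\Psi(z,\zeta)$ is therefore at least $C^{-d}e^{-Cw^2}$. The ball has volume $(\pi w^2)^d/d!\ge1$. Let $\nu_{\mathcal C}$ be the uniform law on it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resp}]
Constants may now depend on $C_3$.

\emph{Step 1: truncation.} Put $\Theta=e^{R^4}$, and let $\theta$ be the noise-free solution started in $Z_0$. Let $\Omega_0$ be the event that $|Z_t-\theta_t|\le\Theta$ at $t=T$ and at all integers $t\le T$. Set
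\[
F=(f(Z_T)-f(\theta_T))\1_{\Omega_0}.
\]
By Lemma~\ref{lem:flow}(c), $\E|F|\le CR$ and $\P(\Omega_0^c)\le C(T+2)R^2\Theta^{-2}$. By H\"older's inequality with exponents $2,4,4$, replacing $f(Z_T)$ by $F$ changes the expectation in the proposition by at most $1$.

Let $\tau=\lceil C'R^4\rceil$ with a large constant $C'$. For an integer $0\le r<\min(\tau,T)$, put $s_i=r+(i-1)\tau$, and define $I$ by $s_I<T\le s_{I+1}$. Let
\[
\chi_i=\int_{s_i}^{(s_i+1)\wedge T}h_t(X_t)\cdot\rmd B_t,\qquad1\le i\le I.
\]
The sum over $r$ and $i$ is the full stochastic integral. Since $\tau$ is polynomial in $R$, it suffices to bound $\E[F\sum_i\chi_i]$ for each fixed $r$.

\emph{Step 2: conditioning.} For every $i<I$, fix the increments of $B$ on $[s_i+1,s_{i+1}-t_0]$ and the path $B^\perp$ on $[s_{i+1}-t_0,s_{i+1}]$. The remaining noise keeps its law. We estimate the conditional expectation separately for each value of the fixed paths, so the choices below need not be measurable in them.

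Let $\mathcal A_i$ be the image of the closed ball $B(\theta_{s_i+1},\Theta)$ under the flow from time $s_i+1$ to time $s_{i+1}-t_0$, which is now deterministic. If $C'$ is large, Lemma~\ref{lem:flow}(a) shows that $\mathcal A_i$ has diameter at most $CR$. If $D=d$, part (b) shows in addition that differences of points of $\mathcal A_i$ satisfy $|y|\le\frac\gamma2|x|+1$. Cover the positions by balls if $D=d$, and cover $\mathcal A_i$ itself if $D=2d$. This gives a constant $C_5\ge1$ such that, for $2\le w\le C_5R$, the set $\mathcal A_i$ has a partition into at most $(C_5R/w)^D$ Borel cells of diameter at most $w$.

Put
\[
w_0=(C_5R)^{D/(D+2)},\qquad w_j=2^jw_0,\qquad J=\max\{j:w_j\le C_5R\}.
\]
Then $w_0^2\ge R^{2/3}\ge d$ and $J\le C\log R$. For $0\le j\le J$, the partition at scale $w_j$ has at most $2^{-jD}w_0^2$ cells, and this number lies in $[1,2^{-j}w_0^2]$.

We now split the transition over $[s_{i+1}-t_0,s_{i+1}]$ in the manner of Nummelin \cite{Nu78}. Let $\mathcal C_j(z)$ be the cell of $z\in\mathcal A_i$ at scale $w_j$. By Lemma~\ref{lem:minor}, the transition law from $z$ dominates $\sum_{j=0}^J\delta_j\nu_{\mathcal C_j(z)}$, where $\delta_j=2^{-j-1}e^{-Cw_j^2}$. Let $J_1,\dots,J_{I-1}\in\{-1,0,\dots,J\}$ be independent \emph{levels} with $\P(J_i=j)=\delta_j$ for $j\ge0$. From $z\in\mathcal A_i$, draw the next state from $\nu_{\mathcal C_j(z)}$ if $J_i=j\ge0$, and from the normalised remainder if $J_i=-1$. From $z\notin\mathcal A_i$, use the original transition. This does not change the joint law of $F$ and $(\chi_i)$.

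Call the levels \emph{good} if, for each $0\le j\le J$, every run of $\lceil R^5/\delta_j\rceil$ consecutive indices in $\{1,\dots,I-1\}$ contains one with $J_i=j$. They are bad with probability at most $(J+1)Ie^{-R^5}$. Given the levels, $\E|F\sum_i\chi_i|\le\Theta I$. So bad levels contribute at most $1$. From now on we also condition on a good sequence of levels, and we write $\tilde\E$ for the resulting expectation.

\emph{Step 3: the martingale.} Put $M_0=\tilde\E F$ and $M_I=F$. For $0<i<I$, let $M_i$ be the conditional $\tilde\E$-expectation of $F$ given the history up to time $s_{i+1}-t_0$. If the condition defining $\Omega_0$ has been violated by then, $M_i=0$. Otherwise the state lies in $\mathcal A_i$, and if $J_i\ge0$, then $M_i$ depends only on its cell at scale $w_{J_i}$. Therefore
\begin{equation}\label{eq:values}
M_i\text{ takes at most }2^{1-j}w_0^2\text{ values if }J_i\ge j\ge0.
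\end{equation}

The noise on the intervals $[s_i,s_i+1]$ is still Brownian. Hence $\chi_i$ has conditional mean zero given the past, and $|\chi_i|>a$ has probability at most $2e^{-a^2/2}$. Truncating $\chi_i$ at $R^3$ gives
\begin{equation}\label{eq:var}
\Big|\tilde\E\Big[F\sum_i\chi_i\Big]\Big|=\Big|\sum_i\tilde\E[(M_i-M_{i-1})\chi_i]\Big|\le R^3\sum_i\tilde\E|M_i-M_{i-1}|+1.
\end{equation}

For $0\le j\le J+1$, let $\mathcal I_j=\{0,I\}\cup\{0<i<I:J_i\ge j\}$. Let $\mathcal V_j$ be the sum of $\tilde\E|M_{i'}-M_i|$ over consecutive elements $i<i'$ of $\mathcal I_j$. The gaps of $\mathcal I_j$ have length at most $e^{Cw_j^2}$. For $j\le J$ this holds because the levels are good, and for $j=J+1$ because $T\le e^{C_3R^2}$. A martingale increment within a gap has $L^1$ norm at most twice that of the increment over the whole gap. So the last sum in \eqref{eq:var} is at most $e^{Cw_0^2}\mathcal V_0$.

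For $0\le j\le J$, apply Proposition~\ref{prop:mart} to $(M_i)_{i\in\mathcal I_j}$ on each gap of $\mathcal I_{j+1}$, with $\alpha=8^{-j}$. Using \eqref{eq:values} and $\alpha w_{j+1}^2=4\cdot2^{-j}w_0^2$, we obtain
\[
\mathcal V_j\le R^4\exp\big(C(j+1)2^{-j}w_0^2\big)\,\mathcal V_{j+1}+1.
\]
The series $\sum_j(j+1)2^{-j}$ converges, and $(J+1)R^{4(J+1)}\le e^{C\log^2R}\le e^{Cw_0^2}$. Since $\mathcal V_{J+1}\le2\tilde\E|F|$, it follows that
\[
\Big|\tilde\E\Big[F\sum_i\chi_i\Big]\Big|\le e^{Cw_0^2}\big(1+\tilde\E|F|\big).
\]
Average over the levels, and then over the fixed paths. The claim follows from $\E|F|\le CR$ and $w_0^2\le C_5^2R^{2D/(D+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
If $d>\log R$, then $R^2\le e^4R^{2D/(D+2)}$. In this case the theorem follows from the result of \cite{Sc} quoted in \eqref{eq:rate}.

Let $d\le\log R$, and put $\mathsf d(t)=\W_1(\mu_t,\nu_t)$. This function is locally bounded. Let $\beta^0$ and $\beta^1$ be the total forces $b+\int\tilde b(\cdot,z)\mu^x_t(\rmd z)$ and $b+\int\tilde b(\cdot,z)\nu_t^x(\rmd z)$. Their difference $h=\beta^1-\beta^0$ satisfies $|h_t|\le\tilde L\,\mathsf d(t)$. If $\tilde L\le\iota$, then $\beta^0+\sigma h$ is admissible for every $\sigma\in[0,1]$. Denote its transition operators by $P^\sigma_{s,t}$. For a $1$-Lipschitz function $f$, Girsanov's theorem gives
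\[
\partial_\sigma P^\sigma_{s,t}f(z)=(2\gamma)^{-1/2}\,\E^\sigma_{s,z}\Big[f(Z_t)\int_s^th_r(X_r)\cdot\rmd B_r\Big].
\]

Let $\Lambda(t-s)$ be the bound in Lemma~\ref{lem:flow}(d). Choose $C_3$ such that $T=e^{C_3R^2}$ satisfies $\Lambda(T)\le\frac14$. For $s\le t\le s+T$, Proposition~\ref{prop:resp} and Kantorovich duality yield
\begin{align*}
\mathsf d(t)&\le\W_1(\mu_sP^0_{s,t},\nu_sP^0_{s,t})+\W_1(\nu_sP^0_{s,t},\nu_sP^1_{s,t})\\
&\le\Lambda(t-s)\,\mathsf d(s)+\tilde L\exp\big(CR^{2D/(D+2)}\big)\sup_{[s,t]}\mathsf d.
\end{align*}
If the constant in the hypothesis on $\tilde L$ is large enough, the coefficient of the supremum is at most $\frac14$.

Put $a_j=\sup_{[jT,(j+1)T]}\mathsf d$. Taking $s=0$ gives $a_0\le2\Lambda(0)\mathsf d(0)$. Taking $s=t-T$ gives $a_j\le\frac12\max(a_{j-1},a_j)$ for $j\ge1$, and hence $a_j\le a_{j-1}/2$. Thus $\mathsf d(t)\le4\Lambda(0)2^{-t/T}\mathsf d(0)$, which is \eqref{eq:rate}.
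\end{proof}

\end{document}
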